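# Two-Stage Submodular Maximization Under Knapsacks in Both Stages: The Approximation Threshold Is 1/(d+1) for Large d

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-stage monotone submodular maximization in which the first-stage set must respect a budget and the set chosen for each category must respect $d$ knapsack constraints. In one-stage maximization, any fixed number of knapsacks allows the ratio $1-1/\mathrm e-\varepsilon$. In the second stage, every knapsack has a price. For each fixed $d\ge1$, it is NP-hard to obtain the ratio $1/(d+1)+\varepsilon$, even for weighted coverage functions and even if all categories share the same knapsacks. For each sufficiently large fixed $d$ ($d\ge10^9$ suffices), we give a randomized polynomial-time algorithm with ratio $1/(d+1)-\varepsilon$ that uses only value queries. This determines the threshold exactly for such $d$, unless NP = RP. For every fixed $d\ge1$ we obtain $1/(2d+1)-\varepsilon$. The exact threshold for small $d$ remains open.

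**Key words:** submodular function; two-stage maximization; knapsack constraint; hardness of approximation

## 1 Introduction

Our problem arises when one collection of articles must serve many categories. We have a ground set $V$ of $n$ articles, with costs $c_e\ge0$ and a budget $B>0$. Each of $m$ categories has a normalized monotone submodular function $f_j$. In category $j$, article $e$ also has sizes $s_{j,1}(e),\dots,s_{j,d}(e)\ge0$, such as its length or its reading time. Put
$$\mathcal I_j=\Big\{T\subseteq V:\ \sum_{e\in T}s_{j,i}(e)\le1\ \text{ for } i=1,\dots,d\Big\}.$$
The problem is
$$\mathrm{OPT}=\max_{c(S)\le B}F(S),\qquad F(S):=\sum_{j=1}^m\ \max_{T\subseteq S,\ T\in\mathcal I_j}f_j(T).\tag{1}$$

Two-stage maximization was introduced in Ref. [2], with cardinality constraints in both stages. For a cardinality constraint in the first stage, Ref. [3] obtained $\frac12(1-\mathrm e^{-2})$ with a matroid in the second stage, and Ref. [4] obtained $\frac1{k+1}(1-\mathrm e^{-(k+1)})$ with $k$ matroids. An online version is studied in Ref. [5]. Our starting point is Ref. [1], which placed a knapsack in the first stage and obtained $\frac1{2(k+1)}(1-\mathrm e^{-(k+1)})$ for $k$ matroids in the second. That work raises the question of what knapsacks really cost in the two-stage model. Its exchange argument does not apply to second-stage knapsacks, and we know of no earlier paper that treats them.

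With only one stage, a fixed number of knapsacks costs nothing: the ratio $1-1/\mathrm e-\varepsilon$ is attainable [6]. The standard tool for Eq. (1) would be contention resolution. Applying the knapsack scheme of Ref. [7] to each of the $d$ constraints retains a fraction $\max_b b(1-2b)^d\approx1/(2\mathrm ed)$ of a fractional solution. The closest tight result is in Ref. [8], which shows that the best balance of a contention resolution scheme for the integer hull of one knapsack is $1/2$. That result concerns linear objectives and one knapsack.

Our contribution consists of three results, for fixed $d$ and fixed $\varepsilon>0$.

- If $d\ge10^9$, a randomized polynomial-time algorithm has expected ratio $1/(d+1)-\varepsilon$ (Theorem 1).
- For every $d\ge1$, a randomized polynomial-time algorithm has expected ratio $1/(2d+1)-\varepsilon$ (Theorem 2).
- For every $d\ge1$, the ratio $1/(d+1)+\varepsilon$ is NP-hard, even for weighted coverage functions with sizes that do not depend on the category (Theorem 3).

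Both algorithms use only value queries, and both return the second-stage sets together with $S$. We have not optimized the constant $10^9$. For smaller $d$ our bounds do not meet; for $d=1$ they are $1/3$ and $1/2$.

The number $d+1$ has a simple meaning. A feasible set contains up to $d$ articles that fill more than half of some knapsack, and the remaining articles account for one more unit. One would expect a further loss from submodularity, because the usual upper bound $f(A)+\sum_e f(e\mid A)$ contains the extra term $f(A)$. We avoid this loss entirely. A tournament argument orders the fractional solution so that the articles of $A$ fit beside many of the large articles, and the value gained there pays for $f(A)$.

Several ingredients are borrowed. The relaxation and its Poisson sampling follow Ref. [9]. Enumerating costly articles is as in Ref. [6], and generating cuts during rounding is as in Ref. [10]. The use of positive correlation and the rule (R3) below come from Refs. [7, 11]. Treating the largest article separately is familiar from Ref. [12]. The reduction is in the style of Refs. [13, 14], and the conflict between one large article and many small ones is a standard obstacle in knapsack contention resolution.

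Section 2 collects the tools. Section 3 reduces Eq. (1) to a rounding problem for one category. Sections 4 and 5 give two roundings, Section 6 proves hardness, and Section 7 concludes.

## 2 Preliminary

Write $f(e\mid A)=f(A\cup\{e\})-f(A)$ and $[d]=\{1,\dots,d\}$.

**Definition 1** A function $f:2^V\to\mathbf R_{\ge0}$ is normalized, monotone and submodular if $f(\varnothing)=0$ and $f(e\mid X)\ge f(e\mid Y)\ge0$ for all $e\in V$ and $X\subseteq Y\subseteq V$.

Such a function is subadditive and satisfies $f(T)\le f(A)+\sum_{e\in T}f(e\mid A)$ for all $T$ and $A$.

We delete articles with $c_e>B$, and category $j$ ignores articles with $\{e\}\notin\mathcal I_j$. Let $f_{\max}$ be the largest remaining value $f_j(\{e\})$. Then $f_{\max}\le\mathrm{OPT}\le mnf_{\max}$. We treat real random variables as exact; finite precision causes an arbitrarily small additional loss.

The first proposition states the Mecke formula and the Harris inequality; see Theorems 4.1, 4.4 and 20.4 of Ref. [15].

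**Proposition 1** Let $Q$ be a Poisson process with finite intensity measure $\mu$.

(1) For $g\ge0$, we have $\mathbb E\sum_{q\in Q}g(q,Q\setminus\{q\})=\int\mathbb E\,g(q,Q)\,\mathrm d\mu(q)$.

(2) For $g\ge0$, we have $\mathbb E\sum_{q\ne q'}g(q)g(q')=(\int g\,\mathrm d\mu)^2$, where the sum is over ordered pairs of points of $Q$.

(3) If $g$ and $g'$ are bounded and do not increase when points are added, then $\mathbb E[g(Q)g'(Q)]\ge\mathbb E g(Q)\,\mathbb E g'(Q)$.

**Proposition 2** Let $R$ be a Poisson process whose intensity $\mu$ has total mass at most $d$. Let $h\ge0$ be a bounded function, let $U\ge0$ be a number, and put $Z=\max(\{U\}\cup h(R))$. Then
$$\mathbb EZ\ge U+\frac1{d+1}\int(h-U)^+\,\mathrm d\mu.$$

**Proof** Put $\mu_t=\mu\{h>t\}\le d$. Then $\mathbb EZ=U+\int_U^\infty(1-\mathrm e^{-\mu_t})\,\mathrm dt$, and $1-\mathrm e^{-\mu_t}\ge\mu_t/(1+\mu_t)\ge\mu_t/(d+1)$. ■

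A Label Cover instance is a biregular bipartite graph on $V_1\cup V_2$, with a map $\pi_{uw}:\Sigma_1\to\Sigma_2$ for each edge $uw$. A labeling $\alpha$ satisfies $uw$ if $\pi_{uw}(\alpha(u))=\alpha(w)$. When $w$ is fixed, we call $\pi_{uw}(\alpha)$ the *color* of the label $\alpha$ of $u$.

**Proposition 3** [16, 17] For each $\gamma>0$ there are fixed alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied (YES) from instances in which at most a $\gamma$ fraction can be satisfied (NO).

**Proposition 4** In a NO instance, give each $u\in V_1$ two distributions over lists of at most $K$ labels. Choose $w$ uniformly and choose independent uniform neighbors $u,u'$ of $w$. Independently draw a list from the first distribution of $u$ and one from the second distribution of $u'$. The lists share a color with probability at most $K^2\gamma$.

**Proof** Label each $u$ by a random member of a list from its first distribution. Label each $w$ by the color of a random member of a list from the second distribution of a random neighbor. Use arbitrary labels for empty lists. A random edge is satisfied with probability at least $K^{-2}$ times the probability in question. ■

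## 3 Two-Stage Submodular Maximization Subject to Knapsack Constraints in Both Stages

### 3.1 Algorithm

A *pattern* $P$ consists of a set $L_P$ of *leaders*, a disjoint set of possible *followers*, and a polytope $C_P\subseteq[0,1]^V$. On $C_P$, leaders have coordinate $1$, and articles that are neither leaders nor followers have coordinate $0$. A set *matches* $P$ if its indicator vector lies in $C_P$.

Each category will have polynomially many explicitly described patterns. For a number $\nu\le d$, every $T\in\mathcal I_j$ must have a partition into at most $\nu$ sets that match distinct patterns.

Fix a small $\varepsilon>0$ and let $\kappa=\lceil\varepsilon^{-3}\rceil$. Consider a set $H$ with $|H|\le\kappa$ and $c(H)\le B$. If $|H|=\kappa$, let $V_H$ consist of the articles outside $H$ of cost at most $\min_{e\in H}c_e$. Otherwise let $V_H=\varnothing$. We maximize $\sum_{j,P}v_{jP}$ over nonnegative $x,y,z,v$ subject to
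$$x\le1,\quad x_e=1-\varepsilon\ \ (e\in H),\quad x_e=0\ \ (e\notin H\cup V_H),\quad\sum_{e\in V_H}c_ex_e\le(1-\varepsilon)(B-c(H)),\tag{2}$$
$$\sum_Pz_{jP}\le\nu,\qquad y_{jP}\in z_{jP}C_P,\tag{3}$$
$$\sum_Py_{jPe}\le x_e,\tag{4}$$
$$v_{jP}\le z_{jP}f_j(A)+\sum_ey_{jPe}f_j(e\mid A)\qquad\text{for all }A\subseteq V.\tag{5}$$

Fix a category and omit its index. Put the patterns with $z_P>0$ in some order and give them consecutive intervals of lengths $z_P$. These intervals fill $[0,\tau]$, where $\tau\le\nu$. If $t$ lies in the interval of $P$, put
$$L(t)=L_P,\qquad y_e(t)=y_{Pe}/z_P,\qquad v(t)=v_P/z_P.$$

The *sample* is a Poisson process of points $(e,t)$ with intensity $y_e(t)\,\mathrm dt$. Its leader points and its follower points are independent processes, and $Q$ denotes the latter. We evaluate $f$ on a set of points by taking their articles. Sizes are added with multiplicity, which can only overestimate them.

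A *rounding rule* specifies the patterns and their order, a test set $A_u$ determined by $Q$ for each $u\in[0,\tau]$, and an output $T\in\mathcal I_j$ made of sampled articles. All of these must be computable in polynomial time. The rule has *factor* $K\ge1$ if, whenever Formula (3) holds,
$$K\,\mathbb Ef(T)\ \ge\ \Phi:=\mathbb E\int_0^\tau\Big(f(A_u)+\sum_ey_e(u)f(e\mid A_u)\Big)\mathrm du.\tag{6}$$

We do not separate Formula (5) exactly. Our *test* first checks the other constraints and the case $A=\varnothing$. For each category, it then draws polynomially many independent pairs $(u,A_u)$, with $u$ uniform in $[0,\tau]$. It checks Formula (5) for the pattern at $u$ and the set $A_u$. It returns a violated inequality if it finds one, and otherwise accepts.

**Algorithm 1 Relax and sample**

1. For each $H$ and each target $\Gamma=(1-\varepsilon)^kmnf_{\max}\ge(1-\varepsilon)^2f_{\max}$, $k=0,1,\dots$, add the constraint $\sum v_{jP}\ge\Gamma$. Run the ellipsoid method with the test as its oracle, stopping at the first accepted point.
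2. Keep the accepted point of largest objective value.
3. Give each article $e$ an independent Poisson$(x_e)$ number of tickets. Let $S$ be the set of articles with a ticket.
4. For each $j$, independently send each ticket of $e$ to pattern $P$ with probability $y_{jPe}/x_e$, or discard it with the remaining probability. Place it uniformly in the interval of $P$. Apply the rounding rule to obtain $T_j$.
5. If $c(S)\le B$, return $S,T_1,\dots,T_m$. Otherwise return empty sets.

By Poisson thinning, Line 4 produces exactly the sample defined above.

### 3.2 Analysis

**Lemma 1** With probability at least $1-\varepsilon$, the point kept in Line 2 satisfies $\sum_j\Phi_j\ge(1-3\varepsilon)\mathrm{OPT}$.

**Proof** Let $H$ consist of the $\kappa$ costliest articles of an optimal set $S^*$, or of all of them if there are fewer. Partition each optimal second-stage set into parts that match distinct patterns. For a part $T$ matching $P$, put
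$$z_{jP}=1-\varepsilon,\qquad y_{jP}=(1-\varepsilon)\mathbf 1_T,\qquad v_{jP}=(1-\varepsilon)f_j(T).$$
Together with $x=(1-\varepsilon)\mathbf 1_{S^*}$, this is feasible. Its value is at least $(1-\varepsilon)\mathrm{OPT}$ by subadditivity.

Every inequality returned by the test is valid. The ellipsoid method decides nonemptiness of a rational polytope with polynomially many separation calls [18]. Hence it reaches an accepted point whenever the polytope is nonempty. The kept point therefore has value at least $(1-\varepsilon)^2\mathrm{OPT}$.

Put $\delta=\varepsilon/(dmn)$. Polynomially many draws ensure the following with probability at least $1-\varepsilon$: at every accepted point and in every category, a fresh pair $(u,A_u)$ violates Formula (5) with probability at most $\delta$. The case $A=\varnothing$ gives $v(u)\le nf_{\max}$. Thus
$$\sum_Pv_{jP}=\int_0^\tau v(u)\,\mathrm du\le\Phi_j+\delta dnf_{\max}\le\Phi_j+\frac\varepsilon m\mathrm{OPT}.$$
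Summing over $j$ proves the lemma. ■

**Lemma 2** For any accepted point, Line 5 loses at most $18\varepsilon\,\mathrm{OPT}$ in expectation.

**Proof** If $|H|<\kappa$, then $S\subseteq H$ and nothing is lost. Otherwise put $\theta=\min_{e\in H}c_e$, $B'=B-c(H)$ and $Y=c(S\setminus H)$. Then $\mathbb EY\le(1-\varepsilon)B'$ and $\operatorname{Var}Y\le\theta B'$. If $\theta B'=0$, then $Y=0$, so assume $\theta B'>0$.

Each article of $H$ is missing from $S$ with probability at least $1/\mathrm e$. By Chebyshev's inequality, fewer than $\kappa/4$ are missing with probability at most $19/\kappa$. If at least $\kappa/4$ are missing, then $c(S)>B$ requires $Y>B'+\theta\kappa/4$. This has probability at most
$$\frac{\theta B'}{(\varepsilon B'+\theta\kappa/4)^2}\le\frac1{\varepsilon\kappa}.$$
Hence $\Pr[c(S)>B]\le20\varepsilon^2$.

The set $S$ can be split into at most $1+2c(S)/B$ sets of cost at most $B$, and $F$ is subadditive. Also $\mathbb E\,c(S)^2\le2B^2$. By the Cauchy–Schwarz inequality, the expected loss is at most $\sqrt{20}\,\varepsilon(1+2\sqrt2)\mathrm{OPT}\le18\varepsilon\,\mathrm{OPT}$. ■

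Lemmas 1 and 2 and Formula (6) give the following.

**Corollary 1** With a rounding rule of factor $K$, Algorithm 1 returns a feasible solution of expected value at least $(1/K-22\varepsilon)\mathrm{OPT}$. For fixed $d$ and $\varepsilon$, it runs in polynomial time.

## 4 The Optimal Ratio for Many Knapsacks

Throughout this section, $d\ge10^9$ and the category is fixed.

### 4.1 Algorithm

**Patterns.** An article is *large in dimension $i$* if $s_i(e)>1/2$, and *small* if it is large in no dimension. There is one pattern for each feasible set $L$ of non-small articles, including $L=\varnothing$. Each dimension has at most one large member of $L$, so there are at most $(n+1)^d$ patterns.

The *room* of $L$ in dimension $i$ is $a_i(L)=1-s_i(L)$. Its followers are the small articles with $s_i(e)\le a_i(L)$ for all $i$. Its polytope imposes
$$\sum_{e\text{ small}}s_i(e)y_e\le a_i(L)\qquad(i\in[d]).\tag{7}$$
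Every feasible set matches a pattern, so $\nu=1$ and $\tau\le1$. Write $a_i(t)=a_i(L(t))$. We use the order supplied by Lemma 3 below.

**Slots.** Each position $u$ has $d$ slots $(u,1),\dots,(u,d)$. A leader in $L(u)$ occupies the slot of the first dimension in which it is large. The other slots are empty. For $t>u$, slot $(u,i)$ is *open to $t$* if it is empty, or if its leader $b$ satisfies all of the following:

- $b$ is large only in dimension $i$;
- at most $64$ sizes of $b$ exceed $1/8$;
- $a_i(u)\ge a_i(t)$.

**Selecting followers.** Put
$$\rho(t)=\min\Big\{1,\frac{32}{dt}\Big\},\qquad\zeta(t)=\int_0^t\rho,\qquad\bar\zeta=\zeta(1)=\frac{32}d\Big(1+\ln\frac d{32}\Big).$$
Since $d\ge10^9$, we have $\sqrt d\,\bar\zeta\le1/50$.

Independently mark each point $(e,t)\in Q$ as *kept* with probability $\rho(t)$. For a small article let $D(e)=\{i:s_i(e)>1/8\}$ and $k(e)=|D(e)|$. The set $G$ consists of the kept points $(e,t)$ that satisfy both rules below.

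**(R1)** No other kept point $(e',t')$ has $D(e')\cap D(e)\ne\varnothing$ and $\zeta(t')/\sqrt{k(e')}\le\zeta(t)/\sqrt{k(e)}$.

**(R2)** For each $i$, the kept points $(e',t')$ with $t'<t$ and $i\notin D(e')$ have total size at most $1/4$ in dimension $i$.

The *candidates* of slot $(u,i)$ are the kept points $(e,t)$ with $t>u$ for which the slot is open to $t$. If the slot is empty, $G_{u,i}$ consists of its candidates that lie in $G$. If it has leader $b$, we additionally require:

**(R3)** For each $\ell$ with $s_\ell(b)>1/8$, the candidates whose size in dimension $\ell$ is at least $s_\ell(e)$, including $(e,t)$ itself, have total size at most $1-s_\ell(b)$ in that dimension.

**Output.** Let $T$ be the best of $G$ and the sets $G_{u,i}\cup\{b\}$, where $(b,u)$ ranges over sampled leader points and $(u,i)$ is the slot of $b$. The test set $A_u$ consists of all points of $Q$, kept or not, at positions greater than $u$.

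### 4.2 Analysis

**Lemma 3** The patterns can be ordered in polynomial time so that, for every $t$,
$$\int_0^t\big|\{i:a_i(u)\ge a_i(t)\}\big|\,\mathrm du\ge\frac d2\,t.$$

**Proof** Let $W(P',P)$ count the dimensions in which $P'$ has at least as much room as $P$. Since $W(P',P)+W(P,P')\ge d$,
$$\sum_Pz_P\sum_{P'\ne P}z_{P'}\big(W(P',P)-d/2\big)\ge0.$$
For some $P$ with $z_P>0$, the inner sum is therefore nonnegative. Put $P$ last and recurse on the other patterns. Within the interval of a single pattern, the integrand equals $d$. ■

**Lemma 4** For each $t$, the slots $(u,i)$ with $u<t$ that are open to $t$ have total measure at least $td/8$.

**Proof** Fix $u<t$ and let $W=\{i:a_i(u)\ge a_i(t)\}$. We distinguish three kinds of dimension.

- If no leader is large in $i$, then slot $(u,i)$ is empty.
- A leader that is large in $k\ge2$ dimensions leaves $k-1\ge k/2$ of their slots empty.
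- If a leader is large only in $i\in W$, its slot is open unless more than $64$ of its sizes exceed $1/8$.

In each dimension, fewer than eight leaders have size above $1/8$. So the last exception applies to at most $d/8$ leaders. At least $|W|/2-d/8$ slots at $u$ are therefore open. Integrate and apply Lemma 3. ■

**Lemma 5** The output is feasible.

**Proof** Fix a dimension $\ell$. By (R1), at most one point of $G$ has size above $1/8$ there, and its size is at most $1/2$. Apply (R2) to the last of the other points of $G$. Their total size is at most $1/4+1/8$. Thus $s_\ell(G)\le7/8$.

It follows that $G_{u,i}\cup\{b\}$ fits in dimension $\ell$ when $s_\ell(b)\le1/8$. Otherwise apply (R3) to a point of $G_{u,i}$ of smallest size in dimension $\ell$. ■

For a point $q$ of $Q$, define its *coverage*
$$\chi(q)=\mathbf 1[q\in G]+\sum_{i=1}^d\int_0^\tau\mathbf 1[q\in G_{u,i}]\,\mathrm du.$$

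**Lemma 6** Add a point $q=(e,t)$ to $Q$, where $e$ is a follower of the pattern at $t$. Then $\mathbb E\chi(q)\ge1+t$.

**Proof** Condition for now on $q$ being kept, and write $\zeta=\zeta(t)$. We bound the failure probability of each rule.

*Rule (R1).* We may assume $k=k(e)\ge1$. Measure positions by $\xi=\zeta(t')$. In this scale, kept points of $e'$ have intensity $y_{e'}(t')$. By Formula (7), the points with $\ell\in D(e')$ have total intensity at most $8$ for each $\ell$. In particular, $\sum_{e'}k(e')y_{e'}(t')\le8d$.

A point that violates (R1) shares one of $k$ dimensions with $e$, and has $k(e')\ge k\xi^2/\zeta^2$. The expected number of such points is at most
$$\int_0^\infty\min\Big\{8k,\ \frac{8d\zeta^2}{k\xi^2}\Big\}\,\mathrm d\xi=16\sqrt d\,\zeta.$$

*Rule (R2).* Suppose sizes $\sigma_1,\sigma_2,\dots\le1/8$ have sum $X>1/4$. Then
$$\sum_{a\ne a'}\sigma_a\sigma_{a'}\ge X(X-1/8)>1/32.$$
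In each dimension, the kept points before $t$ have expected total size at most $\zeta$. By Proposition 1(2) and Markov's inequality, (R2) fails with probability at most $32d\zeta^2$.

*Rule (R3).* Consider a slot $(u,i)$ with leader $b$ that is open to $t$. Put $r_\ell=1-s_\ell(b)$. For $\ell\ne i$ we have $s_\ell(e)\le1/2\le r_\ell$. Also $s_i(e)\le a_i(t)\le a_i(u)\le r_i$.

If (R3) fails in dimension $\ell$, the other candidates counted by the rule have total size $X>r_\ell-s_\ell(e)\ge0$. There is then at least one of them, so also $X\ge s_\ell(e)$. Hence $X>r_\ell/2$.

For $\ell\ne i$, we have $\mathbb EX\le\bar\zeta$, so the failure probability is at most $4\bar\zeta$. For $\ell=i$, every candidate comes from a pattern with room at most $r_i$. Formula (7) gives $\mathbb EX\le r_i\bar\zeta$, so the failure probability is at most $2\bar\zeta$; it is zero if $r_i=0$. At most $64$ dimensions are checked, for a total of at most $256\bar\zeta$.

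Now remove the conditioning. Since $16\sqrt d\,\bar\zeta+32d\bar\zeta^2+256\bar\zeta<1/2$, the point $q$ lies in $G_{u,i}$ with probability at least $\rho(t)/2$ for each open slot. Lemma 4 gives
$$\mathbb E\chi(q)\ge\Pr[q\in G]+\rho(t)\,td/16.$$
If $t\ge32/d$, the last term is $2\ge1+t$. If $t<32/d$, then $\rho(t)=1$ and $\zeta=t$, so
$$\mathbb E\chi(q)\ge1-16\sqrt d\,t-32dt^2+\frac{td}{16}\ge1+t\Big(\frac d{16}-16\sqrt d-1024\Big)\ge1+t.$$
■

**Lemma 7** The rounding rule has factor $d+1$.

**Proof** Give $q=(e,t)\in Q$ the weight $w(q)=f(e\mid A_t)$. Telescoping gives $f(A_u)=w(A_u)$. Submodularity gives $f(X)\ge w(X)$ for every $X\subseteq Q$. Write $t_q$ for the position of $q$. Then
$$\int_0^\tau f(A_u)\,\mathrm du=\sum_{q\in Q}t_qw(q),\qquad\mathbb E\int_0^\tau\sum_{e\text{ small}}y_e(u)f(e\mid A_u)\,\mathrm du=\mathbb E\sum_{q\in Q}w(q),\tag{8}$$
where the second identity is Proposition 1(1).

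Put $h(u,i)=f(G_{u,i}\cup\{b\})$ if the slot has leader $b$, and $h(u,i)=f(G_{u,i})$ if it is empty. Since $G_{u,i}\subseteq A_u$, a leader satisfies
$$f(b\mid A_u)\le f(b\mid G_{u,i})\le h(u,i)-w(G_{u,i}).$$
The right side is also nonnegative for an empty slot. Together with Formula (8), this yields
$$\Phi\le\mathbb E\sum_{q\in Q}(1+t_q)w(q)+\mathbb E\sum_i\int_0^\tau\big(h(u,i)-w(G_{u,i})\big)\mathrm du.\tag{9}$$

Regard the marks as part of the points. For a fixed $q$, adding other points cannot increase $w(q)$. It cannot increase $\chi(q)$ either, because every rule refers to kept points, whether or not they pass the rules. Apply Proposition 1(1), then Proposition 1(3) conditional on the mark of $q$, and then Lemma 6. This gives
$$\mathbb E\sum_{q\in Q}(1+t_q)w(q)\le\mathbb E\sum_{q\in Q}\chi(q)w(q)=\mathbb E\Big[w(G)+\sum_i\int_0^\tau w(G_{u,i})\,\mathrm du\Big].$$
Put $U=f(G)\ge w(G)$. Formula (9) now gives
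$$\Phi\le\mathbb E\Big[U+\sum_i\int_0^\tau h(u,i)\,\mathrm du\Big].\tag{10}$$

Condition on $Q$ and its marks. The leader points form a Poisson process of unit intensity on the occupied slots. All slots together have measure at most $d$, and $h\le U$ on empty slots. By Proposition 2,
$$(d+1)\,\mathbb E[f(T)\mid Q]\ge(d+1)U+\sum_i\int_0^\tau(h-U)^+\,\mathrm du\ge U+\sum_i\int_0^\tau h\,\mathrm du.$$
Take expectations and apply Formula (10). ■

Corollary 1, after rescaling $\varepsilon$, gives the main result.

**Theorem 1** For every fixed $d\ge10^9$ and $\varepsilon>0$, a randomized polynomial-time algorithm with value queries returns $S$ with $c(S)\le B$ and sets $T_j\subseteq S$ in $\mathcal I_j$ such that
$$\mathbb E\sum_{j=1}^mf_j(T_j)\ge\Big(\frac1{d+1}-\varepsilon\Big)\mathrm{OPT}.$$

## 5 A Ratio for Every Number of Knapsacks

### 5.1 Algorithm

Fix a category and put $\sigma(e)=\max_is_i(e)$. A set of total $\sigma$-size at most $1$ is feasible.

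There is one pattern for each article $b$. Its only leader is $b$, and its room is $a(b)=1-\sigma(b)$. Its followers are the articles $e\ne b$ with $\sigma(e)\le\sigma(b)$. Its polytope imposes $\sum_{e\ne b}\sigma(e)y_e\le a(b)$.

Partition a feasible set by the first dimension in which each article attains its maximum size. Each nonempty part has $\sigma$-size at most $1$, so it matches the pattern of its largest article. Thus $\nu=d$.

Order the patterns by nondecreasing room. Write $b(u)$ and $a(u)$ for the leader and the room at $u$.

Scan $Q$ in order of position, maintaining a current bin that is initially empty. Add each point $(e,t)$ to the bin. If its $\sigma$-size then exceeds $a(t)$, close the bin, including that point, and start an empty one. The test set $A_u$ is the current bin just before $u$.

Let $U$ be the largest value of a run of consecutive points of $Q$ with $\sigma$-size at most $1$; the empty run is allowed. Output the best of these runs and the sets $A_u\cup\{b(u)\}$ for sampled leader points $(b(u),u)$.

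### 5.2 Analysis

**Lemma 8** The output is feasible, and the rule has factor $2d+1$.

**Proof** Rooms are nondecreasing, so $\sigma(A_u)\le a(u)$. Hence $A_u\cup\{b(u)\}$ is feasible. A bin closed at $t$ has size at most $a(t)+\sigma(b(t))=1$. Every bin is therefore among the runs considered.

Charge $\sigma(e)/a(t)$ to each point $(e,t)$, with $0/0=0$. Since rooms are nondecreasing, each closed bin receives a total charge greater than $1$. The expected total charge is at most $\tau\le d$. So the expected number of bins, including the final one, is at most $d+1$.

Each bin starts at position $0$ or just after a closing position, which is a stopping time. Its value is at most that of the best run among the later points. By the strong Markov property, this best run has conditional expectation at most $\mathbb EU$. Consequently,
$$\mathbb E\sum_{\text{bins }X}f(X)\le(d+1)\,\mathbb EU.$$
Telescoping within bins and applying Proposition 1(1) shows that the left side equals $\mathbb E\int_0^\tau\sum_{e\ne b(u)}y_e(u)f(e\mid A_u)\,\mathrm du$. With $h(u)=f(A_u\cup\{b(u)\})$, we obtain
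$$\Phi\le\mathbb E\Big[(d+1)U+\int_0^\tau h(u)\,\mathrm du\Big].$$
Finally, Proposition 2 gives
$$(2d+1)\,\mathbb E[f(T)\mid Q]\ge(2d+1)U+\int_0^\tau(h-U)^+\,\mathrm du\ge(d+1)U+\int_0^\tau h\,\mathrm du.$$
■

Corollary 1 now yields the following.

**Theorem 2** For every fixed $d\ge1$ and $\varepsilon>0$, a randomized polynomial-time algorithm with value queries returns a feasible solution of Eq. (1), with its second-stage sets, of expected value at least $\big(\frac1{2d+1}-\varepsilon\big)\mathrm{OPT}$.

## 6 Hardness

The notation of this section is independent of Sections 3–5.

### 6.1 Reduction

Fix $d\ge1$, and let $1/\varepsilon\ge2$ be an integer. Put
$$r=\varepsilon^{-4},\qquad K_1=\frac{2d}\varepsilon,\qquad K_2=\frac{2r}{\varepsilon^2},\qquad D=\frac{d(d+2)K_1}\varepsilon,\qquad N=D^{2D}.$$
Take a Label Cover instance with $\gamma\le\min\{\varepsilon/(dN)^3,\ \varepsilon^2/(rK_2)^2\}$. The budget is $B=1+\varepsilon$.

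**Large articles.** There is an article $(i,u,\alpha,\theta)$ for each role $i\in[d]$, vertex $u\in V_1$, label $\alpha\in\Sigma_1$ and type $\theta\in[N]$. It costs $\varepsilon/(d|V_1|N)$. With $a_\theta=(d+1)^{-\theta}/r$, its size is $1-a_\theta$ in dimension $i$ and $a_\theta/d$ in every other dimension.

**Small articles.** There is an article $(\mathbf u,\boldsymbol\alpha)$ for each $\mathbf u\in V_1^r$ and $\boldsymbol\alpha\in\Sigma_1^r$. It costs $|V_1|^{-r}$ and has size $1/r$ in every dimension.

These sizes are the same in all categories, and they have three properties.

- A large article and a small article never fit together, since $a_\theta<1/r$.
- Any $d$ large articles with distinct roles and one common type fit together.
- Two large articles fit together only if they have distinct roles and the same type. Indeed, equal roles clearly conflict, and $a_\theta/d>a_{\theta'}$ whenever $\theta<\theta'$.

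**Categories.** A category is an outcome of the following experiment. All choices are uniform and independent unless stated otherwise.

1. Choose $w\in V_2$ and neighbors $u_1,\dots,u_d$ of $w$.
2. Choose $g\in[D]$ and put $M=D^{2g}$. Choose a sequence of distinct types $\theta_1,\dots,\theta_M$ and a map $\phi:\Sigma_2\to[M]$. The article $(i,u_i,\alpha,\theta_k)$ is *active* if $\phi$ sends the color of $\alpha$ to $k$. No other large article is active.
3. For each $k\in[r]$, choose a neighbor $u'_k$ of $w$ and a position $p_k\in[r]$. Form $\mathbf u_k$ by placing $u'_k$ at position $p_k$ and filling the other positions with uniform vertices of $V_1$.
4. Declare each color *hot* with probability $\varepsilon$. The article $(\mathbf u_k,\boldsymbol\alpha)$ *covers* $k$ if its label at position $p_k$ has a hot color.

The value of a set is its number of active large articles, plus $1/(\varepsilon r)$ times the number of indices it covers. Multiply this function by the probability of the outcome. The result is a weighted coverage function, and $F(S)$ is the expected optimum in a random category.

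The instance has polynomial size. Each function depends on a bounded number of articles, so $F$ can be evaluated in polynomial time.

### 6.2 Analysis

**Lemma 9** In the YES case, $\mathrm{OPT}\ge d+1-d\varepsilon$.

**Proof** Buy all articles whose labels agree with a satisfying labeling. The large ones cost $\varepsilon$ in total, and the small ones cost $1$.

Every category has $d$ purchased active articles of distinct roles and the same type. With probability $\varepsilon$, the label of $w$ is hot. In that case at most $r$ purchased small articles cover all indices and give value $1/\varepsilon$. Thus $\mathrm{OPT}\ge(1-\varepsilon)d+1$. ■

For the next two lemmas, fix a NO instance and a set $S$ with $c(S)\le B$.

**Lemma 10** With probability at least $1-2\varepsilon/d$, no two active large articles of $S$ fit together.

**Proof** Let $\Lambda_{i,k}$ be the list of labels $\alpha$ with $(i,u_i,\alpha,\theta_k)\in S$. Given $g$, the pair $(u_i,\theta_k)$ is uniform. So the distribution of $|\Lambda_{i,k}|$ does not depend on $g$ or $k$, and the budget gives $\sum_i\mathbb E|\Lambda_{i,k}|\le K_1$.

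If two active articles fit together, they come from lists $\Lambda_{i,k}$ and $\Lambda_{i',k}$ with $i\ne i'$. One of the following four events must then occur.

(a) *Some list has more than $MD$ labels.* By Markov's inequality and a union bound, this has probability at most $K_1/D$.

(b) *An active article comes from a list whose length lies in $(M/D,MD]$.* Each label in a list gives an active article with probability $1/M$, and there are $M$ indices $k$. The $D$ possible intervals $(M/D,MD]$ are disjoint. Averaging over $g$ bounds the expected number of such articles by $K_1/D$.

(c) *Two lists $\Lambda_{i,k},\Lambda_{i',k}$ of length at most $M/D$ contain labels of different colors that $\phi$ sends to $k$.* Each such pair of labels has probability $M^{-2}$. The total probability is at most $M\cdot K_1\cdot d(M/D)\cdot M^{-2}=dK_1/D$.

(d) *Two such lists share a color.* Condition on $g$ and the types, and replace longer lists by empty ones. Proposition 4 bounds the probability by $d^2N^3\gamma$.

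The sum is at most $(d+2)K_1/D+d^2N^3\gamma\le2\varepsilon/d$. ■

**Lemma 11** Let $X$ be the number of indices covered by $S$. Then $\mathbb E\big(X/(\varepsilon r)-1\big)^+\le5\varepsilon$.

**Proof** Let $\lambda(\mathbf u)$ count the articles $(\mathbf u,\boldsymbol\alpha)$ in $S$. For uniform $\mathbf u$, its mean is at most $1+\varepsilon$. Each $\mathbf u_k$ is uniform, so some $\lambda(\mathbf u_k)$ exceeds $K_2$ with probability at most $2r/K_2=\varepsilon^2$.

For each $k$, list the labels at position $p_k$ of the purchased articles on $\mathbf u_k$. Replace the list by an empty one if $\lambda(\mathbf u_k)>K_2$. By Proposition 4, two of these lists share a color with probability at most $r^2K_2^2\gamma\le\varepsilon^2$.

Condition on $w$ and the choices in Step 3, and suppose neither event occurs. Different indices then depend on disjoint sets of colors. They are covered independently, and index $k$ is covered with probability at most $\psi(\mathbf u_k)$, where $\psi=\min\{1,\varepsilon\lambda\}$. Let $X'$ be a sum of conditionally independent Bernoulli variables with means $\psi(\mathbf u_k)$. Since $X\le r$,
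$$\mathbb E(X/r-\varepsilon)^+\le2\varepsilon^2+\mathbb E(X'/r-\varepsilon)^+.\tag{11}$$

Given only $w$, the variable $X'$ is binomial with $r$ trials and success probability
$$\bar\psi(w)=\mathbb E\Big[\frac1r\sum_{p=1}^r\psi_p(u)\ \Big|\ w\Big].$$
Here $u$ is a uniform neighbor of $w$, and $\psi_p(u)$ is the mean of $\psi$ over tuples with $u$ in position $p$.

The coordinates of a uniform tuple are independent, so orthogonality gives $\sum_p\operatorname{Var}\psi_p\le\operatorname{Var}\psi\le1$. By Jensen's inequality, $\operatorname{Var}\bar\psi\le1/r$. Hence $X'/r$ has variance at most $2/r$, and its mean is at most $\varepsilon+\varepsilon^2$. Therefore
$$\mathbb E(X'/r-\varepsilon)^+\le\varepsilon^2+\sqrt{2/r}\le3\varepsilon^2.$$
Substitute this into Formula (11) and divide by $\varepsilon$. ■

**Theorem 3** For every fixed $d\ge1$ and $\eta>0$, it is NP-hard to approximate Eq. (1) with ratio $1/(d+1)+\eta$. Unless NP = RP, no randomized polynomial-time algorithm attains this ratio in expectation. Both statements hold for weighted coverage functions, with sizes common to all categories, even if the algorithm need only return $S$.

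**Proof** Consider the NO case. A feasible set cannot mix large and small articles. Outside the exceptional event of Lemma 10, a category therefore has value at most $\max\{1,X/(\varepsilon r)\}$. On that event, its large articles give value at most $d$. Lemmas 10 and 11 imply
$$F(S)\le1+5\varepsilon+d\cdot\frac{2\varepsilon}d=1+7\varepsilon.$$
Choose $\varepsilon$ so that $(1+7\varepsilon)/(d+1-d\varepsilon)<1/(d+1)+\eta/2$. Lemma 9 and Proposition 3 give NP-hardness.

In the YES case, a randomized algorithm with the stated expected ratio returns $F(S)\ge(1/(d+1)+\eta/2)\mathrm{OPT}>1+7\varepsilon$ with probability at least $\eta/2$. This never happens in the NO case, and $F(S)$ is computable. Such an algorithm would imply NP = RP. ■

## 7 Conclusion

For every fixed $d\ge10^9$, two-stage monotone submodular maximization with a first-stage budget and $d$ second-stage knapsacks has approximation threshold exactly $1/(d+1)$, unless NP = RP. For smaller $d$, the threshold lies between $1/(2d+1)$ and $1/(d+1)$ under the same assumption. We conjecture that the upper bound is correct for every $d$. The case $d=1$ would be a submodular counterpart of the bound $1/2$ in Ref. [8].
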